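# Asymptotic Average-Risk Optimality of Set Estimation without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing efficiency bounds for identified sets assume a constraint qualification, or a similar condition that prevents the set from changing shape. This paper finds the optimal Hausdorff risk, averaged over data distributions, without such a condition. If the identified set is any Borel function of a regular finite-dimensional reduced form, $\sqrt n$ times the optimal risk converges to a Gaussian average of the total variation of that function. The limit is finite whenever the function is semialgebraic or o-minimal. It contains a term, missed by pointwise bounds, for distributions at which the set jumps. For nonparametric moment inequalities, under a product prior and continuity, entropy and non-degeneracy conditions on the moment functions, I prove a dichotomy: either no estimator has average risk $O(n^{-1/2})$, or the sample-analogue estimator is asymptotically optimal among all estimators. Squared loss behaves differently. In finite-dimensional o-minimal models with a convex parameter space and non-empty identified sets that jump across a hypersurface, the plug-in estimator is inefficient by a factor of exactly $\sqrt2$, and a bagged set estimator is optimal.

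Keywords: partial identification, set estimation, efficiency, bounded variation.
JEL Classification Codes: C13, C14, C44.

## 1. Introduction

How well can an identified set be estimated when the researcher cannot vouch for its shape? Kaido and Santos (2014) derive an efficiency bound for convex sets defined by moment inequalities, and Ito (2026) derives one for non-convex sets. Both require the gradients of the binding restrictions to be linearly independent at the true distribution. A small change in the distribution then only displaces the boundary of the set.

A non-convex set can do much more. Its components can merge, appear or disappear, and in the last two cases the set jumps in the Hausdorff metric. The distributions at which it jumps are exceptional, but they cannot be ignored. They typically form hypersurfaces, which I call *walls*. Within distance $n^{-1/2}$ of a wall the estimation error is of order one. Averaged over distributions, this thin band costs as much as all the regular distributions together.

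Worst-case risk does not tend to zero near a wall. I therefore study the Hausdorff risk averaged under a fixed prior, which is also the quantity through which local minimax bounds are usually proved. There are four main results.

1. **An exact bound.** Let the identified set be any Borel function $K$ of a finite-dimensional reduced form in a locally asymptotically normal model. Then $\sqrt n$ times the optimal average risk converges to a Gaussian average of the total variation of $K$ (Theorem 4.1). Thus the root-$n$ rate is attainable on average if and only if $K$ has finite weighted variation. The bound has a regular part, which corresponds to Ito's bound, and an explicit integral over the walls (Proposition 4.2).

2. **Optimality of the standard estimator.** Consider nonparametric moment inequalities whose moment functions are continuous in the parameter, satisfy a bracketing condition, and have no constant convex combination. Under a nonparametric product prior, if any estimator has average risk $O(n^{-1/2})$, the sample-analogue estimator attains the optimal constant (Theorem 4.3). No differentiability, constraint qualification or geometric condition is imposed.

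3. **Finiteness.** The bound is finite for every o-minimal model with a finite-dimensional reduced form (Theorem 5.1). It is also finite, under concentrated priors, for smooth nonparametric models with an interior identified set and non-degenerate noise wherever the constraint qualification fails (Theorem 5.2).

4. **Squared loss.** In finite-dimensional o-minimal models with a convex parameter space and non-empty identified sets, walls account for the entire $n^{-1/2}$ term of the squared risk. When they are present, the plug-in estimator has $\sqrt2$ times the optimal risk, and bagging removes the excess (Theorem 6.1).

**Empirical relevance.** The o-minimal class includes Ito's top tax rate example, bounds from linear programs with estimated coefficients on a compact domain, and bounded sets of finitely many sign-restricted impulse responses. The class is closed under projection, so it also includes identified sets for subvectors.

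**Theoretical framework.** The lower bound pairs each reduced form with its mirror image about an efficient estimate. The two are almost equally likely, so by the triangle inequality any set estimator pays on average half the distance between their identified sets. In the limit this matches the risk of the plug-in estimator. In the nonparametric case, monotonicity of inequalities converts a finite lower bound into control of the set under all uniformly small perturbations of the moments.

### 1.1. Literature

The closest paper is Ito (2026). His local minimax bound allows general monotone losses. It requires positive reach and linearly independent gradients, and it applies to estimators that are small continuous displacements of the true set. His Lemmas B.6 and B.7 compare two candidate targets through the triangle inequality, which suggested the pairing used here. The estimator in result 2 is a criterion-function estimator in the class of Chernozhukov et al. (2007). Kaido et al. (2022) relate the usual assumptions in this literature to constraint qualifications.

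Song (2014) and Takatsu and Kuchibhotla (2024) give minimax results for non-differentiable Euclidean functionals, and Sun et al. (2025) treat manifold-valued parameters. Christensen et al. (2023) study discrete decisions with directionally differentiable payoffs under a local average-risk criterion. They show that bootstrap averaging can beat plug-in rules, and Bühlmann and Yu (2002) analyze the same effect for indicators. The wall term extends the Bayes risk asymptotics for tests in Johnson and Truax (1974). Averaging two-point bounds over a prior goes back to Ziv and Zakai (1969).

The analytic tools are known. Variation of metric-valued maps is due to Ambrosio (1990). Its description by difference quotients, reproved in Lemma B.1, follows Korevaar and Schoen (1993) and Bourgain et al. (2001). Poliakovsky (2018) shows that higher powers of differences isolate jumps. Theorem 5.1 is a uniform, multiparameter relative of the talweg theorem of Daniilidis and Drusvyatskiy (2017), and it borrows their selection of an extremal point. Theorem 5.2 combines a covering argument in the style of Bulinskaya (1961) with a standard slope error bound (Azé and Corvellec, 2004).

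### 1.2. Organization

Section 2 gives an example and Section 3 sets up the model. Section 4 derives the bound and shows that it is attained. Section 5 gives conditions for it to be finite, Section 6 treats higher powers of the loss, and Section 7 concludes. Proofs are in the Appendix.

## 2. Motivating example

Let $X_i\sim N(\mu,1)$ with $\mu\in(0,2)$, and let $\Theta=[-2,6]$. Consider the single inequality $\min\{\theta^2,\,1+(\theta-4)^2\}\le \mathbb E X$. The identified set $K(\mu)$ is $[-\sqrt\mu,\sqrt\mu]$ for $\mu<1$. For $\mu\ge1$ it also contains the interval $[4-\sqrt{\mu-1},\,4+\sqrt{\mu-1}]$.

The assumptions of Ito (2026) hold at every $\mu\ne1$. For a Lipschitz weight $w$ with compact support in $(0,2)$, the results below give

$$
\sqrt n\,\inf_{T_n}\int \mathbb E_\mu d_H(T_n,K(\mu))\,w(\mu)\,d\mu\ \to\ \sqrt{\tfrac2\pi}\left\{\int_0^1\frac{w\,d\mu}{2\sqrt\mu}+\int_1^2\frac{w\,d\mu}{2\sqrt{\mu-1}}+3w(1)\right\}.
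$$

The two integrals average the pointwise bound. The last term is the cost of not knowing whether the second component exists. For a nearly flat weight it makes up three fifths of the total. The estimator $K(\bar X_n)$ attains the whole expression.

Under squared Hausdorff loss, $K(\bar X_n)$ has average risk asymptotic to $9w(1)\sqrt{2/(\pi n)}$ when $w(1)>0$. The optimal risk is $9w(1)/\sqrt{\pi n}$, which is achieved by hedging between the two shapes.

## 3. Modeling framework

### 3.1. Problem settings

Let $\Theta\subset\mathbb R^d$ be compact with diameter $D>0$. Let $\mathcal K$ be the family of its compact subsets, including the empty set. Put $d(\theta,\emptyset):=D$ and

$$
d_H(A,A'):=\sup_{\theta\in\Theta}|d(\theta,A)-d(\theta,A')|.
$$

This is the Hausdorff metric on non-empty sets, and $(\mathcal K,d_H)$ is compact. An *estimator* is any measurable, possibly randomized, $\mathcal K$-valued statistic.

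### 3.2. Finite-dimensional reduced forms

The data have jointly measurable densities $p_{n,\mu}$, with $\mu$ in an open set $U\subset\mathbb R^k$. The identified set is $K(\mu)$, for a known Borel map $K:\mathbb R^k\to\mathcal K$.

**Assumption 3.1 (Regular reduced form).** There are a continuous positive definite $\Sigma$ on $U$ and statistics $\hat\mu_n$ with the following properties, where $Z_n:=\sqrt n(\hat\mu_n-\mu)$ under $p_{n,\mu}$ and $Z_\mu\sim N(0,\Sigma(\mu))$.

(i) If $\mu_n\to\mu\in U$ and $h\in\mathbb R^k$, then under $p_{n,\mu_n}$,

$$
\Big(Z_n,\ \log\frac{p_{n,\mu_n+h/\sqrt n}}{p_{n,\mu_n}}\Big)\rightsquigarrow\Big(Z_\mu,\ h'\Sigma(\mu)^{-1}Z_\mu-\tfrac12h'\Sigma(\mu)^{-1}h\Big).
$$

(ii) $\limsup_n\sup_\mu\mathbb E_\mu\|Z_n\|^{k+2}<\infty$ when $\mu$ ranges over a compact subset of $U$.

The sample mean satisfies this in any regular exponential family, including the multinomial. In an over-identified model, $\mu$ can be a coordinate on the manifold of admissible reduced forms.

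A *weight* is a Lipschitz function $w\ge0$ with compact support in $U$. Write $\Pi(d\mu):=w(\mu)d\mu$ and

$$
R_{n,q}(T_n):=\int\mathbb E_\mu\big[d_H(T_n,K(\mu))^q\big]\,\Pi(d\mu),\qquad R_n:=R_{n,1}.
$$

I call $K$ *tame* if $\Theta$ and $\{(\mu,\theta):\theta\in K(\mu)\}$ are definable in an o-minimal structure on the real field, for example if they are semialgebraic. See Appendix A.3.

### 3.3. General moment conditions

Now let $X_1,\dots,X_n$ be i.i.d. from an unknown $P$ on a Borel subset $\mathcal X$ of a Euclidean space. Let $B$ be a compact metric space and $m:B\times\mathcal X\to\mathbb R^{d_m}$. The reduced form is the function $Pm$, an element of $\mathbb B:=C(B)^{d_m}$ with the supremum norm. The identified set is $K(Pm)$ for a Borel map $K:\mathbb B\to\mathcal K$. The leading case is

$$
K(f)=\psi\big(\{\beta\in B:f(\beta)\le0\}\big),\tag{1}
$$

where $\psi:B\to\Theta$ is continuous and picks out the parameter of interest. This map is Borel because $f\mapsto d(\theta,K(f))$ is lower semicontinuous.

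**Assumption 3.2.** The function $m$ is continuous in $\beta$ and measurable in $x$. Under a reference distribution $P_0$, the class $\{m_j(\beta,\cdot)\}_{j,\beta}$ has a square-integrable envelope and a finite $L^2$ bracketing entropy integral.

Let $L^2_0(P_0)$ denote the mean-zero functions in $L^2(P_0)$. Take bounded, linearly independent $s_1,s_2,\dots$ with dense span in $L_0^2(P_0)$, scaled so that $\kappa:=\sum_i\|s_i\|_\infty\le1/4$. The sequence is finite if that space has finite dimension. Define

$$
dP_\eta:=\Big(1+\sum_i\eta_is_i\Big)dP_0,\qquad \mu_\eta:=P_0m+\sum_i\eta_ig_i,\qquad g_i:=P_0[ms_i].
$$

Under the prior $\Pi$, the $\eta_i$ are i.i.d. with a Lipschitz density $w_0$ on $\mathbb R$ that vanishes outside $[-1,1]$. This prior moves the distribution in a dense set of directions, so it is nonparametric. The risk is $R_n(T_n):=\int\mathbb E_{P_\eta}d_H(T_n,K(\mu_\eta))\,\Pi(d\eta)$.

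**Assumption 3.3 (Non-degeneracy).** The map $K$ is given by (1). For each $\theta\in\psi(B)$ there is $s\in L^2_0(P_0)$ such that $P_0[m_j(\beta,\cdot)s]>0$ for all $j$ and all $\beta\in\psi^{-1}(\theta)$.

If $\psi$ is one-to-one, a separation argument shows that this holds exactly when no convex combination of $m_1(\beta,X),\dots,m_{d_m}(\beta,X)$ is almost surely constant, at any $\beta$. A non-singular covariance matrix is enough. The condition concerns the noise and says nothing about gradients. It excludes equalities, while non-stochastic restrictions can be absorbed into $B$.

### 3.4. Stability on average

In either setting define

$$
\omega(f,\epsilon):=\sup\{d_H(K(f'),K(f'')):\|f'-f\|<\epsilon,\ \|f''-f\|<\epsilon\}.
$$

This is lower semicontinuous in $f$. I call $K$ *stable on average* if, for some $C_0$ and all $\epsilon>0$,

$$
\int\omega(\mu_\eta,\epsilon)\,\Pi(d\eta)\le C_0\epsilon.\tag{2}
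$$

In Section 3.2, read $\mu_\eta=\eta=\mu$. Unlike a constraint qualification, (2) allows jumps and infinite slopes.

## 4. Efficiency bounds for identified sets

### 4.1. The variation bound

Work in the setting of Section 3.2, and let $u_\theta(\mu):=d(\theta,K(\mu))$. For a continuous, compactly supported $v\ge0$, the *variation of $K$ in direction $z$* is

$$
V_z(v):=\sup\sum_{i=1}^N\int u_{\theta_i}\,\partial_z\varphi_i\,d\mu.
$$

The supremum is over all $N$, all $\theta_i\in\Theta$, and all Lipschitz $\varphi_i$ with compact support in $\{v>0\}$ and $\sum_i|\varphi_i|\le v$. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. The efficiency bound is

$$
\mathcal E(w):=\int_{\mathbb R^k}V_z\big(w\,\phi_{\Sigma(\cdot)}(z)\big)\,dz\in[0,\infty].\tag{3}
$$

By Lemma B.1, it is finite if and only if $V_z(w)<\infty$ for every $z$.

**Theorem 4.1 (Exact efficiency bound).** *Suppose that Assumption 3.1 holds. Let $K$ be any Borel map and $w$ any weight.*

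*(a) Every sequence of estimators satisfies $\liminf_n\sqrt n\,R_n(T_n)\ge\mathcal E(w)$. This part uses only Assumption 3.1(i).*

*(b) There is a sequence $\delta_n\to0$, not depending on $K$ or $w$, for which $\sqrt n\,R_n(K(\tilde\mu_n))\to\mathcal E(w)$. Here $\tilde\mu_n:=\hat\mu_n+\delta_nY/\sqrt n$, and $Y\sim N(0,I_k)$ is independent of the data.*

*(c) If $K$ is stable on average, then $\sqrt n\,R_n(K(\hat\mu_n))\to\mathcal E(w)<\infty$.*

*Proof.* See Appendices B.1 and B.2. □

The perturbation in (b) is needed because $\hat\mu_n$ may take values in a null set on which a Borel map is arbitrary.

### 4.2. The regular part and the walls

**Proposition 4.2.** *Suppose that $\mathcal E(w)<\infty$. There are seminorms $\|\cdot\|_\mu$ and a countably rectifiable set $\mathcal W\subset\{w>0\}$, with unit normal $\nu$, such that the following holds.*

*At $\mathcal H^{k-1}$-almost every $\mu\in\mathcal W$ there are sets $K^+\ne K^-$ with $K(\mu+tz)\to K^\pm$ as $t\downarrow0$, locally in measure on $\{z:\pm z'\nu>0\}$. With $\Delta:=d_H(K^+,K^-)$ and $\sigma^2:=\nu'\Sigma\nu$,*

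$$
\mathcal E(w)=\int\mathbb E\|Z_\mu\|_\mu\,w\,d\mu+\sqrt{\tfrac2\pi}\int_{\mathcal W}\Delta\,\sigma\,w\,d\mathcal H^{k-1}+\mathcal E^c(w).\tag{4}
$$

*The Cantor term $\mathcal E^c(w)$ is non-negative, and it is zero if $K$ is tame.*

*Proof.* See Appendix B.1. □

Suppose that $K$ is Lipschitz on an open set and that $t^{-1}d_H(K(\mu+tz),K(\mu))$ converges there. By Lemma B.1(c) and dominated convergence, the limit is $\|z\|_\mu$ almost everywhere. Under the conditions of Ito (2026), his Lemmas 4.3 and 4.10 identify this limit as the largest normal displacement of the boundary. The first term in (4) then averages his bound for the identity loss.

The second term has no pointwise counterpart. Each piece of wall contributes the size of the jump times the standard error across the wall.

### 4.3. General moment conditions

Return to Section 3.3. For fixed $\eta_{>k}:=(\eta_i)_{i>k}$, the first $k$ coordinates index a parametric model. Apply (3) to it with the weight $w_0^{\otimes k}$ and with $\Sigma$ the inverse Fisher information. Let $\mathcal E_k$ be the average of this bound over $\eta_{>k}$, and put $\mathcal E:=\sup_k\mathcal E_k$. Let $G_\eta$ be the Gaussian limit of $\sqrt n(\mathbb P_n-P_\eta)m$ under $P_\eta$.

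**Theorem 4.3 (Optimality of the sample analogue).** *Suppose that Assumption 3.2 holds, and let $\widehat\Theta_n:=K(\mathbb P_nm)$.*

*(a) Every sequence of estimators satisfies $\liminf_n\sqrt n\,R_n(T_n)\ge\mathcal E$.*

*(b) If $K$ is stable on average, then*

$$
\lim_n\sqrt n\,R_n(\widehat\Theta_n)=\mathcal E=\lim_n\sqrt n\int\mathbb E\,d_H\big(K(\mu_\eta+G_\eta/\sqrt n),K(\mu_\eta)\big)\,\Pi(d\eta)<\infty.
$$

*(c) If Assumption 3.3 holds and $\mathcal E<\infty$, then $K$ is stable on average.*

*Consequently, under Assumptions 3.2 and 3.3,*

$$
\lim_n\sqrt n\,R_n(\widehat\Theta_n)=\lim_n\sqrt n\,\inf_{T_n}R_n(T_n)=\mathcal E\in[0,\infty].
$$

*Proof.* See Appendix B.2. □

**Remark 4.4.** The criterion-function estimator in Section 5.2 of Ito (2026) equals $\widehat\Theta_n$ whenever the latter is non-empty. Suppose that the identified set is non-empty $\Pi$-almost surely. The empty estimate then incurs the maximal loss $D$, so that estimator is no worse than $\widehat\Theta_n$ and has the same limiting risk.

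Part (a) also bounds from below the worst-case risk over $\{P:|dP/dP_0-1|\le\kappa\}$, with no restriction on the estimator.

## 5. Finiteness of the bound

**Theorem 5.1 (Tame models).** *Let $\Theta$ be definable, and let $K_a:\mathbb R^k\to\mathcal K$ be a definable family of maps with oscillations $\omega_a$. There is a constant $C$ such that, for every $a$, every axis-parallel unit cube $Q$ and every $\epsilon>0$,*

$$
\int_Q\omega_a(\mu,\epsilon)\,d\mu\le C\epsilon.
$$

*In particular, a tame map is stable on average for every weight. Moreover, if $\sup_{\mu\in Q}\mathbb E_\mu\|\hat\mu-\mu\|^2\le r^2$, then*

$$
\int_Q\mathbb E_\mu d_H(K_a(\hat\mu),K_a(\mu))\,d\mu\le5Cr.
$$

*Proof.* See Appendix B.3. □

Take $a$ to be the coefficient vector of a system of polynomial equalities and weak inequalities in $(\theta,\mu)$. Then $C$ depends only on $\Theta$, $k$, and the number and degrees of the polynomials. The finite-sample bound involves no condition number.

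The next result covers moment functions that need not span a finite-dimensional space.

**Theorem 5.2 (Smooth models).** *Suppose that Assumption 3.2 holds and that $K$ is given by (1), with $B\subset\mathbb R^{d_\beta}$ and $\psi$ Lipschitz. Assume the following.*

*(i) The set $\{P_0m\le0\}$ lies in the interior of $B$. On that interior $m(\cdot,x)$ is $C^2$, and its first and second derivatives have a square-integrable envelope.*

*(ii) Suppose $P_0m(\beta)\le0$, and let $A$ be the set of binding restrictions at $\beta$. Whenever a probability vector $\alpha$ on $A$ satisfies $\sum_{j\in A}\alpha_j\nabla P_0m_j(\beta)=0$, the random vector*

$$
\zeta_A(\beta,\alpha):=\Big((m_j(\beta,X))_{j\in A},\ \sum_{j\in A}\alpha_j\nabla m_j(\beta,X)\Big)
$$

*has a non-singular covariance matrix under $P_0$.*

*Then there is $\kappa_0>0$ such that $K$ is stable on average for every prior of Section 3.3 with $\kappa\le\kappa_0$.*

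*Proof.* See Appendix B.3. □

Condition (ii) is vacuous under the Mangasarian–Fromovitz constraint qualification. It allows that qualification to fail, provided the moments and their gradients are noisy at the points of failure.

**Remark 5.3.** Convexity and smoothness alone do not make the bound finite. Bolte et al. (2010, Section 4.3) construct a convex $C^2$ function $h$ on the plane whose sublevel sets trace a path of infinite Hausdorff length as the level falls to $\min h$. For $K(\mu)=\{h\le\mu\}$, every weight that is positive at $\min h$ has $\mathcal E(w)=\infty$.

## 6. Higher powers of the loss

Work again in the setting of Section 3.2, and fix $q>1$. With $\Phi$ the standard normal distribution function, let

$$
\ell_q(a):=\min_{0\le r\le1}\{\Phi(a)r^q+\Phi(-a)(1-r)^q\},\qquad c_q:=\int_{\mathbb R}\ell_q(a)\,da.
$$

Since $\ell_q(a)<\Phi(-|a|)$, we have $c_q<\sqrt{2/\pi}$. Also $c_2=\int\Phi(a)\Phi(-a)\,da=1/\sqrt\pi$.

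For $y\in U$, choose measurably

$$
\mathcal T_n(y)\in\arg\min_{T\in\mathcal K}\mathbb E\,d_H\big(T,K(y+Z_y/\sqrt n)\big)^q,
$$

and set $\mathcal T_n(y):=K(y)$ elsewhere. The *bagged set estimator* is $\mathcal T_n(\tilde\mu_n)$. For $q=2$ it is a Fréchet mean of Gaussian bootstrap replications of the estimated set.

**Theorem 6.1.** *Suppose that Assumption 3.1 holds, $\Theta$ is convex, and $K$ is tame and non-empty on $U$. Let $S_q:=\int_{\mathcal W}\Delta^q\sigma w\,d\mathcal H^{k-1}$. Then*

$$
\lim_n\sqrt n\inf_{T_n}R_{n,q}(T_n)=\lim_n\sqrt n\,R_{n,q}(\mathcal T_n(\tilde\mu_n))=c_qS_q,
$$

$$
\lim_n\sqrt n\,R_{n,q}(K(\hat\mu_n))=\sqrt{2/\pi}\,S_q.
$$

*If $S_2>0$, the ratio of the plug-in risk to the optimal risk under squared loss therefore tends to $\sqrt2$.*

*Proof.* See Appendix B.4. □

The ratio does not depend on the model, the dimension or the weight.

## 7. Discussion

Under average Hausdorff risk, the difficulty of estimating an identified set is the total variation of the set as the distribution changes. The bound needs no constraint qualification. Under the conditions above it is attained by the estimator already in use, although that estimator can be improved under squared loss.

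The results do not give the local minimax constant at an individual irregular distribution. Theorem 6.1 is limited to finite-dimensional reduced forms, and without walls it says only that the risk is $o(n^{-1/2})$. I also leave open whether $\mathcal E$ is finite for every nonparametric model with analytic moment functions.

# Appendices

## A. Some primers

### A.1. Notation

Whenever $n$ is present, $t:=n^{-1/2}$. The set $\Theta_0$ is countable and dense in $\Theta$, and $\mathcal H^{k-1}$ is Hausdorff measure. Constants $C$ may change between occurrences. I write

$$
\rho_z(\mu):=d_H(K(\mu+z),K(\mu))=\sup_{\theta\in\Theta_0}|u_\theta(\mu+z)-u_\theta(\mu)|.
$$

### A.2. Functions of bounded variation

I use the following facts from Ambrosio et al. (2000, Chapters 2 and 3). A function $u$ of locally bounded variation has the derivative

$$
Du=\nabla u\,d\mu+(u^+-u^-)\,\nu\,\mathcal H^{k-1}|_{J_u}+D^cu.
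$$

The jump set $J_u$ is covered, up to an $\mathcal H^{k-1}$-null set, by countably many $C^1$ hypersurfaces with normal $\nu$. The normals of two such sets agree up to sign almost everywhere on their intersection.

At $\mathcal H^{k-1}$-almost every $\mu$, the function $z\mapsto u(\mu+tz)$ converges in $L^1_{\rm loc}$ as $t\downarrow0$. The limit is constant if $\mu\notin J_u$, and equals $u^\pm$ on $\{\pm z'\nu>0\}$ otherwise. The Cantor part $D^cu$ is Lebesgue-singular and vanishes on sets of $\sigma$-finite $\mathcal H^{k-1}$ measure.

### A.3. Definable sets

Semialgebraic sets form an o-minimal structure, and so do the sets definable with exponentials and restricted analytic functions. I use four facts from van den Dries (1998).

- Definability is preserved by projections, suprema and infima.
- A definable family of non-empty sets has a definable selection.
- In a definable family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.
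- A definable function on $\mathbb R^k$ is $C^1$ outside a closed set that is a finite union of $C^1$ submanifolds of dimension below $k$.

## B. Theoretical background

### B.1. Proofs for Sections 4.1 and 4.2

**Lemma B.1.** *Let $w$ be a weight with Lipschitz constant $L$. Limits are taken as $t\downarrow0$.*

*(a) If $v_t\ge0$ and $v_t\to v$ uniformly on compact subsets of $\{v>0\}$, then $\liminf t^{-1}\int v_t\rho_{tz}\ge V_z(v)$.*

*(b) $\int w\rho_z\le V_z(w)+2L\|z\|\int_{\operatorname{supp}w}\rho_z$.*

*(c) If $f$ is continuous and positive on $\operatorname{supp}w$, then $t^{-1}\int wf\rho_{tz}\to V_z(wf)$.*

*(d) $\int w\rho_z\le C(1+\mathcal E(w))\|z\|$ for all $z$.*

*(e) $t^{-1}\int w(\mu)\,\mathbb E\rho_{tZ_\mu}(\mu)\,d\mu$ is at most $C(1+\mathcal E(w))$ and converges to $\mathcal E(w)$.*

*The constants depend only on $w$, $D$ and bounds on the eigenvalues of $\Sigma$ over $\operatorname{supp}w$.*

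*Proof.* (a) Take $\theta_i,\varphi_i$ as in the definition of $V_z(v)$. Then $\sum_i|\varphi_i|\le(1+o(1))v_t$. Hence $(1+o(1))\,t^{-1}\int v_t\rho_{tz}$ is at least

$$
t^{-1}\sum_i\int\varphi_i\,\big(u_{\theta_i}-u_{\theta_i}(\cdot+tz)\big)\ \longrightarrow\ \sum_i\int u_{\theta_i}\partial_z\varphi_i.
$$

(b) Let $z\neq0$ and $\underline w:=(w-2L\|z\|)_+$. By measurable selection of a nearly maximizing $\theta$ and mollification, $\int\underline w\rho_z$ is the supremum of

$$
\sum_i\int\chi_i\,\big(u_{\theta_i}-u_{\theta_i}(\cdot+z)\big)
$$

over finite Lipschitz families with $\sum_i|\chi_i|\le\underline w$. This sum equals $\sum_i\int u_{\theta_i}\partial_z\varphi_i$, where $\varphi_i:=\int_0^1\chi_i(\cdot-sz)\,ds$. These functions satisfy $\sum_i|\varphi_i|\le w$ and are supported in $\{w\ge L\|z\|\}$. So $\int\underline w\rho_z\le V_z(w)$, which gives (b).

(c) Translation is continuous in $L^1_{\rm loc}$, and $u_\theta$ is 1-Lipschitz in $\theta$. A finite net in $\Theta$ therefore gives $\int_{\operatorname{supp}w}\rho_{tz}\to0$. Since $V_{tz}=tV_z$, parts (a) and (b) prove (c) for Lipschitz $f$. For general $f$, approximate it within a factor $1\pm\epsilon$ by Lipschitz functions.

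(d) The map $z\mapsto V_z(w)$ is even, convex and homogeneous. By convexity, for $\|z\|\le1/2$ it is at most its average over the ball of radius $1/2$ around $z$. On the unit ball $\phi_{\Sigma(\mu)}$ is bounded below, so this average is at most $C\mathcal E(w)$. Hence $V_z(w)\le C\mathcal E(w)\|z\|$ for all $z$. Now apply (b).

(e) The expression equals $\int t^{-1}\int w\,\phi_{\Sigma(\mu)}(z)\rho_{tz}\,d\mu\,dz$. The bound follows from (d). Convergence follows from (c), by Fatou's lemma if $\mathcal E(w)=\infty$ and by dominated convergence otherwise. □

*Proof of Theorem 4.1(a).* Let $\mathcal L(x,\mu)$ be the expected loss of $T_n$ given data $x$. Let $\gamma_\delta$ be the $N(0,\delta^2I_k)$ density. Since $\gamma_\delta$ integrates to one,

$$
R_n(T_n)=\iiint \mathcal L(x,\mu)\,w(\mu)\,p_{n,\mu}(x)\,\gamma_\delta\Big(\frac{\mu+tz-\hat\mu_n(x)}{t}\Big)\,dx\,d\mu\,dz.
$$

The map $(\mu,z)\mapsto(\mu+2tz,-z)$ preserves Lebesgue measure and fixes $\mu+tz$. Add the integral to its image under this map. The triangle inequality gives $\mathcal L(x,\mu)+\mathcal L(x,\mu+2tz)\ge\rho_{2tz}(\mu)$, so

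$$
2R_n(T_n)\ge\iint\rho_{2tz}(\mu)\,\min\{w(\mu),w(\mu+2tz)\}\,b_n(\mu,z)\,d\mu\,dz,
$$

where

$$
b_n(\mu,z):=\mathbb E_\mu\Big[\min\Big\{1,\frac{p_{n,\mu+2tz}}{p_{n,\mu}}\Big\}\gamma_\delta(z-Z_n)\Big].
$$

Fix $z$. By Assumption 3.1(i), $b_n(\cdot,z)$ converges uniformly on $\operatorname{supp}w$ to the continuous positive function

$$
b^\delta(\mu,z):=\mathbb E\big[\min\{1,e^{2z'\Sigma(\mu)^{-1}(Z_\mu-z)}\}\,\gamma_\delta(z-Z_\mu)\big].
$$

Lemma B.1(a) and Fatou's lemma give

$$
\liminf_n\sqrt nR_n(T_n)\ge\int V_z\big(wb^\delta(\cdot,z)\big)\,dz.
$$

As $\delta\to0$, we have $b^\delta(\mu,z)/\phi_{\Sigma(\mu)}(z)\to1$ uniformly in $\mu\in\operatorname{supp}w$. A second use of Fatou's lemma completes the proof. □

*Proof of Theorem 4.1(b).* For fixed $\delta$, the density of $Z_n+\delta Y$ is $\mathbb E_\mu\gamma_\delta(z-Z_n)$. By Assumption 3.1(i), it converges to $\phi_{\Sigma(\mu)+\delta^2I}(z)$ locally uniformly in $(\mu,z)$. By part (ii) and Markov's inequality, it is at most $C_\delta(1+\|z\|)^{-k-2}$, locally uniformly in $\mu$.

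A diagonal argument therefore gives $\delta_n\to0$ such that the density $f_n(\mu,\cdot)$ of $Z_n+\delta_nY$ satisfies

$$
\sup_{z}\,(1+\|z\|)^{k+3/2}\,\big|f_n(\mu,z)-\phi_{\Sigma(\mu)}(z)\big|\to0\tag{B.1}
$$

locally uniformly in $\mu\in U$.

By (a), I may assume that $\mathcal E(w)<\infty$. The scaled risk is $t^{-1}\iint wf_n\rho_{tz}\,d\mu\,dz$. By (B.1) and Lemma B.1(d), replacing $f_n$ by $\phi_\Sigma$ changes it by $o(1)$. Lemma B.1(e) gives the limit. □

*Proof of Proposition 4.2.* By Lemma B.1(c) and (d), $V_z(w)<\infty$ for all $z$. So each $u_\theta$ has locally bounded variation on $\{w>0\}$. By duality, $V_z(wf)=\int wf\,d\lambda_z$ for continuous positive $f$, where $\lambda_z$ is the least measure dominating $|\partial_zu_\theta|$ for all $\theta\in\Theta_0$.

Put $\mathcal W:=\bigcup_{\theta\in\Theta_0}J_{u_\theta}$ and $\|z\|_\mu:=\sup_{\theta\in\Theta_0}|\nabla u_\theta(\mu)'z|$. At almost every point of $\mathcal W$, all the $u_\theta$ with $\theta\in\Theta_0$ have one-sided limits $u_\theta^\pm$ with respect to a common normal. Since $u_\theta$ is 1-Lipschitz in $\theta$, the convergence in measure holds in the norm of $C(\Theta)$. Distance functions form a closed subset of $C(\Theta)$, so $u_\theta^\pm=d(\theta,K^\pm)$ for some $K^\pm\in\mathcal K$.

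The three kinds of derivative in Appendix A.2 are mutually singular across this countable family. Taking the supremum of each kind separately gives

$$
\lambda_z=\|z\|_\mu\,d\mu+\Delta\,|z'\nu|\,\mathcal H^{k-1}|_{\mathcal W}+\lambda_z^c.
$$

Insert this in (3) and use $\mathbb E|Z_\mu'\nu|=\sqrt{2/\pi}\,\sigma$ to obtain (4).

If $K$ is tame, each $u_\theta$ is $C^1$ outside a closed set of $\sigma$-finite $\mathcal H^{k-1}$ measure. Its Cantor part is then zero, so $\lambda_z^c=0$. □

### B.2. Proofs for Theorem 4.1(c) and Section 4.3

The next lemma covers both settings. Let $H$ be $\operatorname{supp}w$, or the cube $[-1,1]^{\mathbb N}$ with the product topology. Let $\mathbb B_0$ be $\mathbb R^k$, or the linear span of the $g_i$.

Call a family of random perturbations $\xi_{n,\eta}$ *admissible with limit $(G_\eta)$* if two conditions hold:

- $\xi_{n,\eta_n}\rightsquigarrow G_\eta$ whenever $\eta_n\to\eta$ in $H$;
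- $\limsup_n\sup_\eta\mathbb E\|\xi_{n,\eta}\|^2<\infty$.

**Lemma B.2 (Invariance).** *Suppose that (2) holds and that each $G_\eta$ lies almost surely in the closure of $\mathbb B_0$. Let $l$ be Lipschitz on $[0,D]$ with $l(0)=0$. For an admissible family, the sequence*

$$
t^{-1}\int\mathbb E\,l\big(d_H(K(\mu_\eta+t\xi_{n,\eta}),K(\mu_\eta))\big)\,\Pi(d\eta)\tag{B.2}
$$

*is bounded. For two admissible families with the same limit, the two sequences differ by $o(1)$.*

*Proof.* Take $l$ to be 1-Lipschitz, and fix $\epsilon\in(0,1)$. The law of $G_\eta$ is weakly continuous on the compact set $H$. So some compact subset of $\overline{\mathbb B_0}$ has probability at least $1-\epsilon^2$ under every $G_\eta$.

Choose $e_1,\dots,e_N\in\mathbb B_0$ and continuous $\chi_i\ge0$ that vanish outside the open $\epsilon$-ball around $e_i$, with $\sum_i\chi_i\le1$ everywhere and equality on that compact set. Put $\chi_0:=1-\sum_{i\geq 1}\chi_i$. By admissibility,

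$$
a_{n,i}(\eta):=\mathbb E\chi_i(\xi_{n,\eta})\ \to\ a_i(\eta):=\mathbb E\chi_i(G_\eta)
$$

uniformly on $H$, and the $a_i$ are continuous. Split the expectation in (B.2) according to $\chi_0,\dots,\chi_N$.

*The term with $\chi_0$.* Divide further into the shells $\|\xi\|<1$ and $2^{j-1}\le\|\xi\|<2^j$, $j\geq 1$. On shell $j$ the loss is at most $\omega(\mu_\eta,2^jt)$. For large $n$, the expectation of $\chi_0$ over that shell is at most $\min\{2\epsilon^2,C4^{-j}\}$. By (2), this term is at most

$$
C_0\sum_{j\ge0}2^j\min\{2\epsilon^2,C4^{-j}\}\le C\epsilon.
$$

*The terms with $i\ge1$.* Replacing $\xi_{n,\eta}$ by $e_i$ in the loss costs at most

$$
t^{-1}\int a_{n,i}(\eta)\,\omega(\mu_\eta+te_i,t\epsilon)\,d\Pi.\tag{B.3}
$$

Since $\omega(\mu_\eta+te_i,t\epsilon)\le\omega(\mu_\eta,t(\|e_i\|+\epsilon))$, condition (2) lets me replace $a_{n,i}$ by $a_i$ at a cost of $o(1)$. Extend $a_i$ beyond $H$ as a bounded, non-negative, uniformly continuous function.

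Write $\mu_\eta+te_i=\mu_{\eta+tz}$, where $z$ involves only the first $k$ coordinates for some $k$. Write $\Pi=\bar w\,\Lambda$. Here $\bar w$ is the Lipschitz density of those coordinates, and $\Lambda$ is Lebesgue measure on them times the prior on any others. Then

$$
\bar w(\eta)\le\bar w(\eta+tz)+Ct\,\mathbb 1\{\bar w(\eta)>0\}.
$$

After a change of variables, the first summand contributes $t^{-1}\int a_i(\eta)\,\omega(\mu_\eta,t\epsilon)\,d\Pi+o(1)$ to (B.3). The second contributes at most $C\int_{\{\bar w>0\}}\omega(\mu_\eta+te_i,t\epsilon)\,d\Lambda$. This is $o(1)$: the integrand is bounded and tends to zero in $\Pi$-measure, hence in $\Lambda$-measure on $\{\bar w>0\}$.

Since $\sum_{i\ge1}a_i\le1$, the sum of (B.3) over $i$ is at most $C_0\epsilon+o(1)$.

*Conclusion.* The sequence (B.2) is within $C\epsilon+o(1)$ of

$$
\sum_{i=1}^Nt^{-1}\int a_i(\eta)\,l\big(d_H(K(\mu_\eta+te_i),K(\mu_\eta))\big)\,d\Pi.
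$$

This expression is bounded by (2), and it does not depend on the family. Let $\epsilon\to0$. □

*Proof of Theorem 4.1(c).* Apply Lemma B.2 to $Z_n$ and $Z_\mu$, and use Lemma B.1(e). □

*Proof of Theorem 4.3(a).* Fix $k$ and $\eta_{>k}$. For $(\eta_1,\dots,\eta_k)\in(-2,2)^k$, the density $p_\eta:=dP_\eta/dP_0$ lies in $[1/2,3/2]$ and is affine in these coordinates. The information matrix is

$$
I_k(\eta)=\big(P_0[s_is_j/p_\eta]\big)_{i,j\le k}.
$$

Its eigenvalues are bounded above and away from zero, uniformly in $\eta$. The model is regular, and the moments $\mathbb P_ns_1,\dots,\mathbb P_ns_k$ give a uniformly root-$n$ consistent estimator. Its one-step update satisfies Assumption 3.1(i) (Bickel et al., 1998, Sections 2.1 and 2.5).

Apply Theorem 4.1(a) given $\eta_{>k}$, and then Fatou's lemma. This gives $\liminf_n\sqrt nR_n(T_n)\ge\mathcal E_k$ for every $k$. □

*Proof of Theorem 4.3(b).* Define $G_\eta^k:=\sum_{i\le k}Z_ig_i$ with $Z\sim N(0,I_k(\eta)^{-1})$. This is the Gaussian process obtained by projecting $m-P_\eta m$ onto the scores $s_i/p_\eta$, $i\le k$, in $L^2(P_\eta)$. Indeed, $P_\eta[(m-P_\eta m)s_i/p_\eta]=g_i$.

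I first check that the following three families are admissible with limit $(G_\eta)$:

- $\sqrt n(\mathbb P_n-P_\eta)m$;
- $G_\eta$ itself;
- $G_\eta^{k_n}$, for any $k_n\to\infty$ (or $k_n$ eventually maximal, if the sequence $s_i$ is finite).

Since $P_\eta\le2P_0$, the envelope and bracketing conditions hold uniformly in $\eta$. Also, $\eta\mapsto p_\eta$ is continuous in the supremum norm. The first family is therefore admissible, by the bracketing central limit theorem under varying distributions and the bracketing maximal inequalities (van der Vaart and Wellner, 1996, Sections 2.8 and 2.14).

The covariances of $G_\eta$ and $G_\eta^k$ are dominated by that of $\sqrt2\,G_0$. Anderson's inequality gives uniform tightness and uniformly bounded second moments. It remains to check that the covariances converge.

For $h=m_j(\beta,\cdot)$, the functions $p_\eta(h-P_\eta h)$, $\eta\in H$, form a compact subset of $L^2_0(P_0)$. They are thus uniformly approximated by the span of $s_1,\dots,s_k$ as $k$ grows. So the projections converge uniformly in $\eta$, and the covariances converge. In particular $G_\eta$ is a weak limit of elements of $\mathbb B_0$, and it lies in $\overline{\mathbb B_0}$ almost surely.

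By Lemma B.2, $\sqrt nR_n(\widehat\Theta_n)$ is bounded, so $\mathcal E<\infty$ by (a). Now apply Lemma B.1(e) given $\eta_{>k}$, followed by dominated convergence. For each $k$,

$$
t^{-1}\int\mathbb E\,d_H\big(K(\mu_\eta+tG_\eta^k),K(\mu_\eta)\big)\,d\Pi\ \to\ \mathcal E_k.
$$

Let $k_n$ grow so slowly that the error in this limit, at $k=k_n$, tends to zero. Lemma B.2 then gives

$$
\sqrt nR_n(\widehat\Theta_n)=\mathcal E_{k_n}+o(1)\le\mathcal E+o(1).
$$

Together with (a), this proves the first equality. The second follows from Lemma B.2 applied to $G_\eta$. □

*Proof of Theorem 4.3(c).* Apply Lemma B.1(d) given $\eta_{>k}$ and integrate. For every finitely supported $z$ there is $C_z$ such that, for all real $\epsilon$,

$$
\int d_H\big(K(\mu_{\eta+\epsilon z}),K(\mu_\eta)\big)\,d\Pi\le C_z|\epsilon|.\tag{B.4}
$$

Use Assumption 3.3, the density of the span of the $s_i$, and compactness. They give finitely many points $\theta_a$, radii $r_a\in(0,D]$ and finitely supported vectors $z^a$ with two properties:

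- the open balls of radius $r_a$ around $\theta_a$ cover $\psi(B)$;
- every component of $\sum_iz_i^ag_i(\beta)$ is at least 1 whenever $\|\psi(\beta)-\theta_a\|<2r_a$.

Put $r:=\min_ar_a$ and

$$
\Gamma:=\max_a\,d_H\big(K(\mu_{\eta-\epsilon z^a}),K(\mu_{\eta+\epsilon z^a})\big).
$$

I claim that

$$
\omega(\mu_\eta,\epsilon)\le d_H\big(K(\mu_\eta-\epsilon),K(\mu_\eta+\epsilon)\big)\le(D/r)\,\Gamma,\tag{B.5}
$$

where $\epsilon$ is added to every component. The first inequality holds because $K(\mu_\eta+\epsilon)\subset K(f)\subset K(\mu_\eta-\epsilon)$ whenever $\|f-\mu_\eta\|<\epsilon$.

The second is trivial if $\Gamma\ge r$ or if $K(\mu_\eta-\epsilon)$ is empty. Otherwise, take $\theta=\psi(\beta)$ with $\mu_\eta(\beta)\le\epsilon$, and choose $a$ with $\|\theta-\theta_a\|<r_a$. Then $\mu_{\eta-\epsilon z^a}(\beta)\le0$. Since $\Gamma<D$, there is $\beta'$ with

$$
\mu_{\eta+\epsilon z^a}(\beta')\le0,\qquad\|\psi(\beta')-\theta\|\le\Gamma<r.
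$$

Now $\|\psi(\beta')-\theta_a\|<2r_a$, so $\mu_\eta(\beta')+\epsilon\le0$. Thus $\theta$ is within $\Gamma$ of $K(\mu_\eta+\epsilon)$, which proves (B.5).

Combining (B.4) and (B.5) gives (2). The last assertion of the theorem follows from (a) if $\mathcal E=\infty$, and from (a)–(c) otherwise. □

### B.3. Proofs for Section 5

*Proof of Theorem 5.1.* I suppress $a$. Every function below is definable jointly in $(\mu,\epsilon,a)$.

*Scalar functions.* For a uniformly bounded definable family $h$, let $h^+(\mu)$ and $h^-(\mu)$ be the supremum and infimum of $h$ over the cube $\|\mu'-\mu\|_\infty\le\epsilon$. I claim that

$$
\int_Q(h^+-h^-)\,d\mu\le C\epsilon.\tag{B.6}
$$

Write $h^+=M_k\cdots M_1h$, where $M_i$ takes the supremum over shifts of size at most $\epsilon$ in coordinate $i$. Each intermediate function is bounded and definable. By Appendix A.3, its total variation along every axis-parallel line is at most some constant $C_1$.

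A function $\varphi$ on $\mathbb R$ with variation at most $C_1$ satisfies

$$
\int\Big(\sup_{|s|\le\epsilon}\varphi(x+s)-\varphi(x)\Big)dx\le2\epsilon C_1.
$$

Summing over the $k$ steps gives $\int_Q(h^+-h)\le2k\epsilon C_1$. The same argument for $-h$ proves (B.6).

*Sets.* Let $\omega'(\mu):=\sup\{\rho_z(\mu):\|z\|_\infty\le\epsilon\}$, so that $\omega(\mu,\epsilon)\le2\omega'(\mu)$. Select definably $\vartheta(\mu)\in\Theta$ and $\mu'=\mu'(\mu)$ with $\|\mu'-\mu\|_\infty\le\epsilon$ and

$$
|u_{\vartheta(\mu)}(\mu')-u_{\vartheta(\mu)}(\mu)|\ge\omega'(\mu)/2.
$$

Put $h(\mu):=u_{\vartheta(\mu)}(\mu)$. Since $u_\theta$ is 1-Lipschitz in $\theta$,

$$
\omega'(\mu)/2\le|h(\mu')-h(\mu)|+\|\vartheta(\mu')-\vartheta(\mu)\|.
$$

Apply (B.6) to $h$ and to each coordinate of $\vartheta$. This proves the first assertion. Stability on average follows by covering $\operatorname{supp}w$ with finitely many cubes.

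Finally, Chebyshev's inequality on dyadic shells gives

$$
\mathbb E_\mu d_H(K(\hat\mu),K(\mu))\le\omega(\mu,r)+\sum_{j\ge0}4^{-j}\omega(\mu,2^{j+1}r).
$$

The right-hand side integrates to at most $5Cr$. □

*Proof of Theorem 5.2.* Write $f:=\mu_\eta$ and $F:=\max_jf_j$. Then $f-P_0m$ is $O(\kappa)$ in the $C^2$ norm. For small $\kappa$ and $\epsilon$, the set $\{F\le\epsilon\}$ lies in a fixed compact subset of the interior of $B$. Since $\omega\le D$, it suffices to treat small $\epsilon$. Define

$$
\lambda_\epsilon(\eta):=\inf\Big\{d\big(0,\operatorname{conv}\{\nabla f_j(\beta):f_j(\beta)=F(\beta)\}\big):|F(\beta)|\le\epsilon\Big\}.
$$

*Step 1: an error bound.* Let $F(\beta_0)\le\epsilon$ and $0<\lambda<\lambda_\epsilon$. Let $\beta_1$ minimize $(F(\beta)+\epsilon)_++\lambda\|\beta-\beta_0\|$ over $B$. Comparison with $\beta_0$ gives $F(\beta_1)\le\epsilon$ and $\|\beta_1-\beta_0\|\le2\epsilon/\lambda$.

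If $F(\beta_1)>-\epsilon$, the first-order condition gives a convex combination of active gradients with norm at most $\lambda$. This contradicts $\lambda<\lambda_\epsilon$, so $F(\beta_1)\le-\epsilon$. By the first inequality in (B.5),

$$
\omega(\mu_\eta,\epsilon)\le\min\{D,\ 2\operatorname{Lip}(\psi)\,\epsilon/\lambda_\epsilon\}.\tag{B.7}
$$

*Step 2: a density bound.* For each non-empty index set $A$, consider the pairs $(\beta,\alpha)$, with $\alpha$ a probability vector on $A$, such that $P_0m(\beta)\le0$ and $P_0\zeta_A(\beta,\alpha)=0$. They form a compact set. By (ii) and continuity, this set has a compact neighborhood $N_A$, with $\beta$ interior to $B$, on which $\zeta_A$ has non-singular covariance.

At each point of $N_A$, the vectors $P_0[\zeta_As_i]$ span $\mathbb R^{|A|+d_\beta}$. Otherwise some non-trivial linear combination of the entries of $\zeta_A$ would be constant. By compactness, finitely many indices $i$ suffice for all of $N_A$, and at each point some square minor formed from them is bounded away from zero.

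Condition on all the $\eta_i$ outside that minor. It follows that

$$
P_\eta\zeta_A=P_0\zeta_A+\sum_i\eta_iP_0[\zeta_As_i]
$$

has a density under $\Pi$ that is bounded uniformly over $N_A$.

*Step 3: small slopes are rare.* Let $\sqrt\epsilon\le\lambda\le\lambda_0$ and suppose that $\lambda_\epsilon<\lambda$. Then there are $\beta$, an index set $A$ and a probability vector $\alpha$ on $A$ with

$$
f_j(\beta)=F(\beta)\ \ (j\in A),\qquad|F(\beta)|\le\lambda^2,\qquad\Big\|\sum_j\alpha_j\nabla f_j(\beta)\Big\|\le\lambda.
$$

By compactness, $(\beta,\alpha)\in N_A$ if $\kappa_0$ and $\lambda_0$ are small enough. Take a $\lambda$-net of $N_A$ with $O(\lambda^{-(d_\beta+|A|-1)})$ points. By Taylor expansion, the net point $(\tilde\beta,\tilde\alpha)$ nearest to $(\beta,\alpha)$ satisfies

$$
\max_{j\in A}|f_j(\tilde\beta)|\le C\lambda,\qquad\Big|\sum_j\tilde\alpha_jf_j(\tilde\beta)\Big|\le C\lambda^2,\qquad\Big\|\sum_j\tilde\alpha_j\nabla f_j(\tilde\beta)\Big\|\le C\lambda.
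$$

The middle bound holds because $\sum_j\tilde\alpha_jf_j$ equals $F(\beta)$ at $\beta$ and has gradient $O(\lambda)$ there.

These inequalities confine $P_\eta\zeta_A(\tilde\beta,\tilde\alpha)$ to a set of volume $O(\lambda^{|A|-1}\lambda^2\lambda^{d_\beta})$. Step 2 and a union bound give

$$
\Pi(\lambda_\epsilon<\lambda)\le C\lambda^2\qquad\text{for }\lambda\ge\sqrt\epsilon,
$$

the range $\lambda>\lambda_0$ being trivial. Hence $\Pi(\lambda_\epsilon<\sqrt\epsilon)\le C\epsilon$. Summing over dyadic ranges also gives $\int_{\{\lambda_\epsilon\ge\sqrt\epsilon\}}\lambda_\epsilon^{-1}d\Pi\le C$. With (B.7), this proves (2). □

### B.4. Proofs for Section 6

By Theorems 5.1 and 4.1(c), $\mathcal E(w)<\infty$. So (4) holds with $\mathcal E^c=0$, and $S_q<\infty$.

At a wall point the sets $K^\pm$ are non-empty, and for every real $a$,

$$
\min_{T\in\mathcal K}\big\{\Phi(a)\,d_H(T,K^+)^q+\Phi(-a)\,d_H(T,K^-)^q\big\}=\Delta^q\ell_q(a).\tag{B.8}
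$$

The inequality "$\ge$" follows from the triangle inequality. For "$\le$", use the interpolation of Serra (1998),

$$
T=\{\theta\in\Theta:d(\theta,K^+)\le r\Delta,\ d(\theta,K^-)\le(1-r)\Delta\}.
$$

Every point of $K^+$ or $K^-$ is joined to the other set by a segment in $\Theta$ of length at most $\Delta$. The point dividing that segment in the ratio $r:1-r$, counted from the $K^+$ end, lies in $T$. Hence $d_H(T,K^+)\le r\Delta$ and $d_H(T,K^-)\le(1-r)\Delta$.

**Lemma B.3.** *Let $h_t,h_0,h\ge0$ be measurable, with $\liminf t^{-1}h_t\ge h_0$ almost everywhere. Suppose that, for almost every $\mu\in\mathcal W$ and every ball $O$,*

$$
\liminf\int_Oh_t(\mu+tv)\,dv\ge\int_Oh(\mu,v'\nu)\,dv.
$$

*Then*

$$
\liminf t^{-1}\int h_t\ge\int h_0+\int_{\mathcal W}\int_{\mathbb R}h(\mu,a)\,da\,d\mathcal H^{k-1}.
$$

*Proof.* Take finitely many disjoint compact sets $\mathcal W_i\subset\mathcal W$, each contained in a $C^1$ graph over a hyperplane with unit normal $e_i$. Fix $M$.

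For $\|v\|\le1$, the map $(\mu,s)\mapsto\mu+t(se_i+v)$ is one-to-one on $\mathcal W_i\times[-M,M]$ and has Jacobian $t|e_i'\nu|$. Its image lies within $(M+1)t$ of $\mathcal W_i$, and these neighborhoods are disjoint for small $t$.

On each neighborhood, change variables, average over $v$ in the unit ball, and apply Fatou's lemma. On the complement of the neighborhoods, Fatou's lemma gives $\int h_0$. Finally let $M\to\infty$, and let the $\mathcal W_i$ exhaust $\mathcal W$ up to a null set. □

*Proof of Theorem 6.1.* For $y\in U$ define

$$
F_t(y):=\min_T\mathbb E\,d_H(T,K(y+tZ_y))^q,\qquad L_t^q(y):=\mathbb E\,\rho_{tZ_y}(y)^q.
$$

Taking $T=K(y)$ shows that $F_t\le L_t^q\le D^{q-1}L_t^1$.

*Step 1: the Gaussian problem.* I show that

$$
t^{-1}\int wF_t\to c_qS_q,\qquad t^{-1}\int wL_t^q\to\sqrt{2/\pi}\,S_q.\tag{B.9}
$$

Let $y=\mu+tv$ with $\mu$ a typical wall point, and put $a=v'\nu$. The law of $K(y+tZ_y)$ converges to the law with masses $\Phi(\pm a/\sigma)$ at $K^\pm$. By (B.8) and Proposition 4.2, locally in measure in $v$,

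$$
F_t(y)\to\Delta^q\ell_q(a/\sigma),\qquad L_t^q(y)\to\Delta^q\Phi(-|a|/\sigma).
$$

The second limit also holds for $q=1$. Lemma B.3 with $h_0=0$ gives the lower limits in (B.9).

For the upper limits, let $h_t$ be either $wF_t$ or $wL_t^q$, and put $\tilde h_t:=D^{q-1}wL_t^1-h_t\ge0$. At almost every $y$, all the $u_\theta$ with $\theta\in\Theta_0$ are differentiable. At such a point $\rho_{tz}(y)\to0$ and $\liminf t^{-1}\rho_{tz}(y)\ge\|z\|_y$. Since

$$
\tilde h_t\ge w\,\mathbb E\big[\rho_{tZ_y}(D^{q-1}-\rho_{tZ_y}^{q-1})\big],
$$

Lemma B.3 applies to $\tilde h_t$ with $h_0=D^{q-1}w\,\mathbb E\|Z_y\|_y$.

Subtract the resulting inequality from $D^{q-1}t^{-1}\int wL_t^1\to D^{q-1}\mathcal E(w)$. By (4), the regular part and the wall part of $\mathcal E(w)$ both cancel. What remains is the upper limit in (B.9).

The assertion about $K(\hat\mu_n)$ now follows from Lemma B.2 with $l(x)=x^q$.

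*Step 2: the lower bound.* Let $\gamma$ be a continuous, compactly supported probability density. Insert $1=\int t^{-k}\gamma((\hat\mu_n-y)/t)\,dy$ into the risk, and substitute $\mu=y+tz$. For every estimator this gives $R_{n,q}(T_n)\ge\int_UH_n(y)\,dy$, where

$$
H_n(y):=\mathbb E_y\Big[\gamma(Z_n)\min_T\int w(y+tz)\,\frac{p_{n,y+tz}}{p_{n,y}}\,d_H(T,K(y+tz))^q\,dz\Big].
$$

Take $y=\mu+tv$ as in Step 1, and write $\Sigma=\Sigma(\mu)$. By Assumption 3.1(i), for each $z$ the likelihood ratio differs by $o_P(1)$ from $\phi_\Sigma(z-Z_n)/\phi_\Sigma(Z_n)$. On $\{\gamma(Z_n)>0\}$, the latter is dominated by a fixed integrable function of $z$.

Bound the likelihood ratio below by the minimum of the two. Dominated convergence, Proposition 4.2 and (B.8) then give

$$
\begin{aligned}
\liminf_nH_n(\mu+tv)&\ge w(\mu)\Delta^q\,\mathbb E\Big[\frac{\gamma(Z_\mu)}{\phi_\Sigma(Z_\mu)}\,\ell_q\Big(\frac{(v+Z_\mu)'\nu}{\sigma}\Big)\Big]\\
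&=w(\mu)\Delta^q\int\gamma(z)\,\ell_q\Big(\frac{(v+z)'\nu}{\sigma}\Big)dz.
\end{aligned}
$$

The integral of the right-hand side over $a=v'\nu$ is $c_qw\Delta^q\sigma$. Lemma B.3 gives $\liminf_n\sqrt nR_{n,q}(T_n)\ge c_qS_q$.

*Step 3: the bagged estimator.* Choose $r>0$ so that the closed $r$-neighborhood $U'$ of $\operatorname{supp}w$ lies in $U$. By Chebyshev's inequality, the event $\|\tilde\mu_n-\mu\|>r$ contributes $O(t^2)$ to the risk. The rest of the risk is

$$
\int_{U'}\int_{\|z\|\le r/t}w(y-tz)\,f_n(y-tz,z)\,d_H(\mathcal T_n(y),K(y-tz))^q\,dz\,dy.
$$

By (B.1), the kernel $w(y-tz)f_n(y-tz,z)$ differs from $w(y)\phi_{\Sigma(y)}(z)$ by $o(1)(1+\|z\|)^{-k-5/4}$, uniformly on this region. With the second kernel, the integral is at most $\int wF_t$.

It remains to bound the effect of changing the kernel. By the triangle inequality and the minimizing property of $\mathcal T_n$,

$$
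d_H(\mathcal T_n(y),K(y))^q\le2^q\big(F_t(y)+L_t^q(y)\big)\le CL_t^1(y).
$$

Theorem 5.1 therefore gives

$$
\int_{U'}d_H(\mathcal T_n(y),K(y-tz))^q\,dy\le Ct(1+\|z\|).
$$

So changing the kernel costs $o(t)\int(1+\|z\|)^{-k-1/4}dz=o(t)$. By (B.9), $\limsup_n\sqrt nR_{n,q}(\mathcal T_n(\tilde\mu_n))\le c_qS_q$. Together with Step 2, this proves the theorem. □
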